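# ENDPOINT MATCHING NEEDS NEARLY LINEARLY MANY TOKENS: AN UNCONDITIONAL BOUND FOR CHAIN-OF-COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vision-language model (VLM) can decide whether two endpoints lie on one curve by writing out a Chain-of-Coordinates (CoC). For a family of $N$-bit images, Anonymous (2026) showed that $O(N\log N)$ tokens suffice and that, if $\mathsf{TC}^0\ne\mathsf{NC}^1$, $O(\log N)$ tokens do not. We prove an unconditional lower bound of $N^{1-\varepsilon}$ tokens for the same images. It applies to constant-depth, polynomial-size models whose image encoder has a slightly superlinear number of wires entering threshold gates and whose decoder uses $N^{o(1)}$ counting gates per token. With fewer tokens, accuracy on random images is exponentially close to chance. A subsampled CoC uses only $N/\operatorname{polylog}N$ tokens, so the exponent is optimal. The proof rests on a new correlation bound for sparse threshold circuits, which improves the known $\exp(-N^{\varepsilon_d})$ at depth $d$ to $\exp(-N^{1-\varepsilon})$.

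## 1 INTRODUCTION

Following a curve through many crossings requires keeping track of a position. CoC lets a VLM store that position in its own output. Theorem 12 of Anonymous (2026) makes the benefit precise for endpoint matching. A model with $\mathsf{AC}^0$ computation per token solves the task with $O(N\log N)$ tokens, whereas a model with $\mathsf{TC}^0$ computation per token cannot do so with $O(\log N)$ tokens unless $\mathsf{TC}^0=\mathsf{NC}^1$.

That theorem depends on an open conjecture, and its two bounds are exponentially far apart. It leaves open, for example, that $\log^2N$ tokens could replace the whole trace. This raises three questions. **RQ1.** For which models can the conjecture be dropped? **RQ2.** How many tokens do those models need? **RQ3.** Does the difficulty persist on random images and under sampled decoding?

We answer them by charging a model only for counting. It may use polynomially many AND and OR gates, and polynomially many arbitrary gates of fan-in $N^\delta$. Its image encoder may also have $N^{1+\delta}$ wires entering threshold gates. Here $\delta=\varepsilon/(20\cdot40^d)$ and $d$ is the depth. This class contains the CoC construction of Anonymous (2026).

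The paper has three results:

- **A nearly linear token bound.** A fixed-vocabulary model that uses $T$ intermediate tokens and $g$ counting gates per token must satisfy $(T+1)(g+1)=\Omega(N^{1-\varepsilon})$, even to beat chance by $\exp(-N^{1-\varepsilon})$. No complexity assumption is used (Section 4.2).
- **A correlation bound.** No event computed by such a circuit separates connected from disconnected random images with advantage above $\exp(-N^{1-\varepsilon})$ (Section 4.1).
- **Tightness.** A subsampled CoC needs only $O(N/\log^aN)$ tokens for any constant $a$. Making $\delta$ independent of the depth would prove $\mathsf{TC}^0\neq\mathsf{NC}^1$ (Sections 4.2 and 4.3).

We do not obtain a bound for unrestricted $\mathsf{TC}^0$ models. There, even ruling out direct answering is equivalent to the conjecture.

## 2 RELATED WORK

**Lower bounds for intermediate tokens.** The conditional bound of Anonymous (2026) enumerates transcripts, following Li et al. (2024). Amiri et al. (2025) prove unconditional token bounds for hard-attention transformers, and Chen et al. (2024) prove width bounds for causal softmax transformers. Chattopadhyay & Santhanam (2012) derive interactive compression bounds from correlation bounds and obtain $n/\operatorname{polylog}n$ for parity against $\mathsf{AC}^0$. We use their connection. The pure $\mathsf{AC}^0$ case of our worst-case bound already follows from their work. Parity cannot serve once majority gates are present, since $O(\log n)$ adaptive majority queries determine it.

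**Circuits with few counting gates.** Razborov & Wigderson (1993) combined restrictions with the multiparty method of Babai et al. (1992) and Håstad & Goldmann (1991). We use their hard function. Lovett & Srinivasan (2011) obtained exponentially small correlation for $\mathsf{AC}^0$ with $n^{1-o(1)}$ symmetric gates or $n^{1/2-o(1)}$ threshold gates. Servedio & Tan (2018) and Kumar (2025) treat size $n^{\Omega(\log n)}$. Our handling of AND and OR gates follows this line of work, which does not accommodate a threshold encoder of superlinear size.

**Sparse threshold circuits.** Impagliazzo et al. (1997) proved superlinear wire bounds for parity, and Zhou & Li (2026) sharpened the exponent. Chen et al. (2018) proved correlation $\exp(-n^{\varepsilon_d})$ against depth-$d$ circuits with $n^{1+\varepsilon_d}$ wires. Hatami et al. (2021) gave a pseudorandom generator with error of the same form. Since $\varepsilon_d$ decays exponentially with $d$, bounds of this strength can exclude only about $n^{\varepsilon_d}$ tokens. We adopt the division into balanced and unbalanced gates from Chen et al. (2018). Our main new step is an inclusion–exclusion expansion over the unbalanced gates, which replaces rounding them to constants.

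## 3 ENDPOINT MATCHING

**Images.** We use the family of Anonymous (2026, Appendix D.1) unchanged. A word $(\sigma_1,\dots,\sigma_M)\in S_5^M$ is drawn as $M$ fixed-size blocks, each permuting 120 lanes. The image has $N=\Theta(M)$ bits. Every pixel is constant or determined by one letter. The marked endpoints are connected exactly when $\sigma_M\cdots\sigma_1=\mathrm{id}$.

For $\pi\in A_5$, let $\mathcal D_\pi$ be the distribution of the image of a uniform word in $A_5^M$ with product $\pi$. A *random image* is drawn from $\mathcal D_{\mathrm{id}}$ with probability $1/2$, and otherwise from $\mathcal D_\pi$ for a uniform $\pi\in A_5\setminus\{\mathrm{id}\}$. Chance accuracy is therefore $1/2$.

**Circuits.** Circuits are nonuniform, and size counts nodes and wires. Every gate is assigned one of four types:

- AND or OR, of any fan-in;
- *local*, an arbitrary function subject to a stated fan-in bound (NOT is local);
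- *threshold*, $\mathbf 1[\sum_i a_iy_i\ge\theta]$ with real weights, which includes majority;
- *symmetric*, an arbitrary function of $\sum_iy_i$.

The last two types are *counting gates*. A *threshold wire* is a wire entering a threshold gate. Logarithms are base two.

**Models.** As in Anonymous (2026, Appendix D.2), a model is a next-token circuit of constant depth $d\geq1$ and size $N^{O(1)}$. It reads the image, the padded prefix and the prefix length, and runs until it emits an answer token. We also allow a random seed. Each token has $b\ge1$ bits, so a fixed vocabulary corresponds to $b=O(1)$.

The *encoder* consists of the gates that cannot be reached from the prefix or its length. These gates take the same values at every step. All other gates form the *decoder*.

Hard attention needs no counting gates. Neither does any operation on a short state, such as an MLP, a convolution or a small attention window. A sum of polynomially many $p$-bit numbers needs $O(p\log N)$ symmetric gates, one for each bit of each column count. Thus a constant-layer, fixed-point softmax decoder of polylogarithmic width and precision uses polylogarithmically many counting gates per token, if its cached keys and values are included in the $b$ bits. Exact softmax attention between all pairs of patches is not covered in general.

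## 4 THEORETICAL ANALYSIS

Section 4.1 bounds what one event can reveal about the endpoint. Section 4.2 sums this bound over transcripts, and Section 4.3 examines how far the result could be extended. Throughout, $K=10\cdot40^d$. We have not optimized this constant.

### 4.1 Correlation with the Endpoint

**Theorem 1 (Correlation bound).** *Let $N$ be sufficiently large, $S\ge N$ and $\Lambda\ge2^{\sqrt{\log S}}$. Let $C$ be a multi-output circuit on $N$-bit images, with depth at most $d$, size at most $S$ and local fan-in at most $\Lambda$. Suppose that, apart from $g$ exceptional counting gates, $C$ has no symmetric gates and at most $\Lambda N$ threshold wires. Then for every output $z$ and every $\pi\in A_5$,*

$$\Big|\Pr_{\mathcal D_{\mathrm{id}}}[C=z]-\Pr_{\mathcal D_\pi}[C=z]\Big|\le4S^{2g}\exp\!\big(1-N/\Lambda^{K}\big).\tag{1}$$

*Proof sketch.* We encode the Razborov–Wigderson function in the image and remove one layer of the circuit at a time by fixing variables. Most bottom threshold gates become nearly constant. Rounding them would introduce an error far larger than (1). We therefore expand the computation over the sets of gates that take their unlikely values. Large sets contribute negligibly. A Fourier expansion converts each small set into bounded factors on the remaining nodes, and the induction is formulated to allow such factors. Appendices A–C give the complete proof. □

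### 4.2 Token Complexity

**Theorem 2 (Token complexity of endpoint matching).** *Fix $d$ and $\varepsilon\in(0,1)$, and put $\delta=\varepsilon/(2K)$. Consider a depth-$d$ model with local fan-in at most $N^\delta$, whose encoder has no symmetric gates and at most $N^{1+\delta}$ threshold wires. Suppose it uses at most $T$ intermediate tokens and has accuracy at least $1/2+\exp(-N^{1-\varepsilon})$ on random images. For all sufficiently large $N$:*

- *(i) If the decoder has $g$ counting gates, of any fan-in, then*
$$(T+1)(b+g)\ge N^{1-\varepsilon}.$$
- *(ii) If $b=O(1)$ and the decoder has no symmetric gates and at most $N^{1+\delta/2}$ threshold wires, then $T+1\ge N^{\delta/2}$, regardless of its number of threshold gates.*

*In the other direction:*

- *(iii) For every integer $a\ge1$, a fixed-vocabulary model with $\mathsf{AC}^0$ computation per token solves every image by emitting a CoC of $O(N/\log^aN)$ tokens.*

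*Proof.* Fix the seed to a value that maximizes accuracy. At most $2^{b(T+1)}$ transcripts end in the answer "connected". For each such transcript $z$, form a circuit $C_z$ from one copy of the encoder and at most $T+1$ copies of the decoder, with the successive prefixes of $z$ hardwired. The model generates $z$ exactly when $C_z$ outputs $z$. The depth of $C_z$ is at most $d$. We may assume $T\le N$, so its size is at most some $S=N^{O(1)}$.

The accuracy exceeds $1/2$ by half the difference between the probabilities of answering "connected" on connected and on disconnected images. Take $\Lambda=2N^\delta$, so that $N/\Lambda^K=2^{-K}N^{1-\varepsilon/2}$.

For (i), declare all counting gates in the decoder copies exceptional. Summing (1) over transcripts and averaging over $\pi$ gives

$$\text{accuracy}\le\tfrac12+2\cdot2^{b(T+1)}S^{2g(T+1)}\exp\!\big(1-N/\Lambda^K\big).\tag{2}$$

If $(T+1)(b+g)<N^{1-\varepsilon}$, the last term is $\exp\big(O(N^{1-\varepsilon}\log N)-2^{-K}N^{1-\varepsilon/2}\big)$. This is smaller than $\exp(-N^{1-\varepsilon})$, a contradiction.

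For (ii), suppose $T+1<N^{\delta/2}$. Then $C_z$ has at most $2N^{1+\delta}=\Lambda N$ threshold wires and needs no exceptional gates. Hence (2) holds with $g=0$, and the same contradiction follows.

For (iii), let $L=\lceil\log N\rceil$. A product of $L$ elements of $S_5$ depends on $O(\log N)$ bits, so each of its bits has a polynomial-size DNF. A tree of these circuits with $a+1$ levels multiplies $L^{a+1}$ letters. The encoder recognizes the block templates and computes the product of each consecutive segment of $L^{a+1}$ blocks.

The decoder emits the starting point and then the position of the curve at the end of each segment. The prefix length specifies the segment and the digit to be written. The preceding coordinate specifies the lane. Together with the segment product, these determine the next token through a polynomial-size lookup. The final lane gives the answer. There are $O(N/L^{a+1})$ coordinates, each of $O(L)$ tokens. □

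Lemma A.1 of Anonymous (2026) realizes the model in (iii) as a transformer.

**Corollary 3 (The exponent is one).** *Consider models with $N^{1+o(1)}$ encoder threshold wires and no symmetric encoder gates, and with local fan-in, $b$ and $g$ all $N^{o(1)}$. Accuracy $0.51$ requires $N^{1-o(1)}$ tokens, and $o(N)$ tokens suffice for accuracy one. If every factor $N^{o(1)}$ in these budgets is $2^{O(\sqrt{\log N})}$, then $N/2^{O(\sqrt{\log N})}$ tokens are required.*

*Proof.* Apply (2) with $\Lambda=N^{o(1)}$ or $\Lambda=2^{O(\sqrt{\log N})}$, and use Theorem 2(iii). □

### 4.3 Limits of the Budget

The next statement adapts the self-reduction of Allender & Koucký (2010). Chen & Tell (2019) give a sharper version for direct answering.

**Proposition 4 (Larger budgets meet the conjecture).** *Suppose $\mathsf{TC}^0=\mathsf{NC}^1$, and fix $\eta>0$ and $\alpha\in[0,1]$. Then some constant-depth model answers every image directly with $O(N^{1+\eta})$ threshold wires, all in its encoder. Another solves every image with $O(N^\alpha)$ tokens and $O(N^{1-\alpha+\eta})$ threshold wires, all in its decoder.*

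*Proof.* By assumption, for some $c$, products of $n$ elements of $S_5$ have constant-depth threshold circuits with $O(n^c)$ wires. A tree of these circuits with fan-in $\lceil N^{\eta/c}\rceil$ multiplies any $n\le M$ letters in constant depth with $O(nN^\eta)$ wires. Taking $n=M$ gives the first model. The second selects the next $\lceil M^{1-\alpha}\rceil$ letters using AND and OR gates, multiplies them, and emits the new lane. □

Consequently, extending Theorem 2 to a $\delta$ independent of $d$ would separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$. So would improving the tradeoff in (i) to $g\geq N^{1-\alpha+\Omega(1)}$ for $T=O(N^\alpha)$, at any fixed $\alpha<1$.

## 5 CONCLUSION

For models with the counting budget studied here, the advantage of CoC over direct answering needs no complexity assumption. Endpoint matching requires $N^{1-o(1)}$ tokens, whatever those tokens encode, even on random images. Coordinate traces attain this exponent. Whether $\mathsf{TC}^0\ne\mathsf{NC}^1$ implies a polynomial token bound for unrestricted $\mathsf{TC}^0$ models remains open.

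## REFERENCES

E. Allender and M. Koucký. Amplifying lower bounds by means of self-reducibility. *Journal of the ACM*, 2010.

A. Amiri, X. Huang, M. Rofin, and M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. arXiv:2502.02393, 2025.

Anonymous. Visual reasoning with Chain-of-Coordinates. Submission to ICLR 2027, 2026.

L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

A. Chattopadhyay and R. Santhanam. Lower bounds on interactive compressibility by constant-depth circuits. *FOCS*, 2012.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

L. Chen and R. Tell. Bootstrapping results for threshold circuits "just beyond" known lower bounds. *STOC*, 2019.

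R. Chen, R. Santhanam, and S. Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. *Theory of Computing*, 2018.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 2014.

J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.

P. Hatami, W. M. Hoza, A. Tal, and R. Tell. Fooling constant-depth threshold circuits. *FOCS*, 2021.

R. Impagliazzo, R. Paturi, and M. Saks. Size–depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, 1997.

J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

V. M. Kumar. New pseudorandom generators and correlation bounds using extractors. *ITCS*, 2025.

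Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

S. Lovett and S. Srinivasan. Correlation bounds for poly-size AC⁰ circuits with $n^{1-o(1)}$ symmetric gates. *RANDOM*, 2011.

S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 1961.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

A. Razborov and A. Wigderson. $n^{\Omega(\log n)}$ lower bounds on the size of depth-3 threshold circuits with AND gates at the bottom. *Information Processing Letters*, 1993.

R. A. Servedio and L.-Y. Tan. Luby–Veličković–Wigderson revisited: Improved correlation bounds and pseudorandom generators for depth-two circuits. arXiv:1803.04553, 2018.

E. Viola and A. Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. *Theory of Computing*, 2008.

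H. Zhou and J. Li. ScaleShift: Base-two wire lower bounds for threshold circuits. arXiv:2612.00239, 2026.

## A TOOLS

### A.1 Cited results

A *$p$-random restriction* independently leaves each variable free with probability $p$ and otherwise gives it a uniform value.

**Fact A.1** (Håstad, 2014; see Servedio & Tan, 2018, Theorem 9)**.** *Apply a $p$-random restriction to at most $S$ DNFs of width at most $q$, and let $h\geq1$ be an integer. Except with probability $S(24pq)^h$, there is a decision tree of depth at most $h$ at each leaf of which every DNF has decision-tree depth at most $\lceil\log 2S\rceil$.*

**Fact A.2** (Finner, 1992)**.** *Let $F_j\ge0$ be functions of independent variables, with each variable used by at most $r$ of the functions. Then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^r)^{1/r}$.*

**Fact A.3** (Erdős, 1945)**.** *Suppose $H$ of the reals $y_1,\dots,y_n$ have modulus at least $s>0$. With independent uniform signs, $\sum_i\pm y_i$ lies in any given interval of length less than $2s$ with probability at most $\binom H{\lfloor H/2\rfloor}2^{-H}\le(H+1)^{-1/2}$.*

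**Fact A.4** (Muroga et al., 1961)**.** *Every threshold function of $f$ bits can be written with integer weights of modulus $2^{O(f\log(f+1))}$.*

**Fact A.5** (Babai et al., 1992; see Viola & Wigderson, 2008)**.** *Let $\chi$ be a real function on a product of $k$ finite sets. Let $\Psi_1,\dots,\Psi_k$ be complex functions of modulus at most one, where $\Psi_j$ does not depend on coordinate $j$. For independent uniform points $x^0,x^1$, repeated Cauchy–Schwarz gives*

$$\Big|\mathbb E\,\chi\prod_j\Psi_j\Big|^{2^k}\le\mathbb E\prod_{\omega\in\{0,1\}^k}\chi(x_1^{\omega_1},\dots,x_k^{\omega_k}).$$

### A.2 Arrays and tests

Let $S$ be sufficiently large, and set $\ell=\lceil\sqrt{\log S}\rceil$ and $k=\ell+1$. The parameter $\rho$ always satisfies $\rho\ge2^k$. In particular, $\rho$ exceeds $(\log S)^{10}$ and every absolute constant used below.

An *$(m,u)$-array* consists of Boolean variables $x_{ijs}$ with $i\in[m]$, $j\in[k]$ and $s\in[u]$. The index $i$ specifies a *row*, $j$ a *column*, and $(i,j)$ a *cell*. A *sign function* on the array has the form

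$$\chi(x)=\pm(-1)^{\sum_i\prod_j\left(c_{ij}+\sum_sx_{ijs}\right)},\qquad c_{ij}\in\{0,1\}.$$

An *$(m',u')$-subarray* consists of $m'$ rows and $u'$ variables from each cell of those rows. Fixing all variables outside a subarray turns a sign function into a sign function on the subarray.

**Lemma A.6 (Avoiding variables).** *If $m$ and $u$ are even, every set of at most $mu/4$ variables is disjoint from some $(m/2,u/2)$-subarray.*

*Proof.* Fewer than $m/2$ rows contain more than $u/2$ variables of the set. Choose the subarray within the other rows. □

A *probe* is a Boolean function of the array with decision-tree depth at most $\ell$. Consider a circuit of size at most $S$ whose input nodes are probes, which have depth zero. A *test* on this circuit is a function

$$\Phi(x)=\prod_v\varphi_v(v(x)),\qquad\varphi_v:\{0,1\}\to\mathbb C,\quad|\varphi_v|\le1,$$

where $v$ ranges over all nodes, including the probes.

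A test on an $(m,u)$-array is a *$(d,\rho)$-test* if its circuit has depth at most $d$, local fan-in at most $\rho$, no symmetric gates, and at most $\rho mu$ threshold wires. The *correlation* of $\Phi$ with $\chi$ is $|\mathbb E\chi\Phi|$ under uniform $x$. Let $\Gamma(d,\rho,m,u)$ be its supremum over all sign functions and $(d,\rho)$-tests.

**Lemma A.7 (Depth zero).** $\Gamma(0,\rho,m,1)\le\exp(-m/4^k)$.

*Proof.* Write $\varphi_v(v(x))$ as a product over the leaves of the tree for $v$. The factor of a leaf is $\varphi_v(\text{label})$ if $x$ reaches that leaf, and one otherwise. Each factor depends on fewer than $k$ variables, so it misses a column. Grouping factors by a missed column gives $\Phi=\prod_j\Psi_j$ as in Fact A.5. Hence

$$|\mathbb E\chi\Phi|^{2^k}\le\mathbb E(-1)^{\sum_i\prod_j(x^0_{ij}+x^1_{ij})}=(1-2^{1-k})^m.$$

Taking roots proves the claim. □

### A.3 Removing a counting gate

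The *mass* of a linear combination is the sum of the moduli of its coefficients.

**Lemma A.8 (Gate expansion).** *Let $G$ be a counting gate with inputs $y_1,\dots,y_f$, where $f\le S$.*

- *(a) For $c\in\{0,1\}$, the function $\mathbf 1[G(y)=c]$ is a linear combination, of mass at most $S^2/2$, of products $\prod_i\psi_i(y_i)$ with $|\psi_i|=1$.*
- *(b) A test whose circuit contains $G$ is a linear combination, of mass at most $S^2$, of tests in which $G$ is replaced by a constant probe.*

*Proof.* For a threshold gate, take integer weights from Fact A.4. The sum $A(y)=\sum_ia_iy_i$ lies in a range of $Q=2^{O(S\log S)}$ consecutive integers, and $G=c$ exactly on a subinterval. Identify this range with $\mathbb Z_Q$.

By the geometric series formula, the Fourier coefficient of an interval at a frequency $0<|\xi|\le Q/2$ has modulus at most $1/(2|\xi|)$. The Fourier expansion therefore has mass at most $2+\ln Q=O(S\log S)\le S^2/2$. Each character, evaluated at $A(y)$, factors over the $y_i$. For a symmetric gate, use $a_i=1$ and $Q=f+1$, and bound each coefficient by one. This proves (a).

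For (b), write $\Phi=\sum_c\mathbf 1[G=c]\,\Phi_{G\leftarrow c}$, where $\Phi_{G\leftarrow c}$ is the test with $G$ replaced by $c$. The circuit is acyclic, so this replacement does not change the nodes feeding $G$. Apply (a) and absorb each $\psi_i$ into the factor of the corresponding node. □

### A.4 Balanced threshold gates

The next lemma is a version of the restriction lemma of Chen et al. (2018). The proof uses the partition idea of Peres (2004).

Let $G(x)=\mathbf 1[\sum_ia_i(-1)^{x_i}\ge\theta]$. Leave a set $J$ of variables free and fix the others. For $\tau\ge1$, call $G$ *$\tau$-balanced* if

$$a_J\ne0\qquad\text{and}\qquad\Big|\theta-\sum_{i\notin J}a_i(-1)^{x_i}\Big|\le\tau\|a_J\|_2.$$

If $G$ is not $\tau$-balanced, Hoeffding's inequality shows that the restricted gate differs from some constant with probability at most $\exp(-\tau^2/2)$.

**Lemma A.9 (Balance is rare).** *Fix a partition $J_1,\dots,J_B$ of the variables. Leave a uniformly chosen part free and fix the rest uniformly. Then $G$ is $\tau$-balanced with probability $O(\tau/\sqrt B)$.*

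*Proof.* Order the parts so that $s_\beta=\|a_{J_\beta}\|_2$ is nonincreasing. The sums $Y_\gamma=\sum_{i\in J_\gamma}a_i(-1)^{x_i}$ are independent and symmetric, and $\mathbb EY_\gamma^4\le3s_\gamma^4$. The Paley–Zygmund inequality gives $\Pr[|Y_\gamma|\ge s_\gamma/2]\ge3/16$.

Fix $\beta$ with $s_\beta>0$. Let $H$ count the indices $\gamma<\beta$ with $|Y_\gamma|\ge s_\beta/2$. Then $H$ stochastically dominates $\mathrm{Bin}(\beta-1,3/16)$, so $\mathbb E(H+1)^{-1}\le16/(3\beta)$.

Condition on all the moduli $|Y_\gamma|$. An interval of length $2\tau s_\beta$ is covered by $O(\tau)$ intervals of length $s_\beta/2$. By Fact A.3, it contains $\sum_{\gamma\ne\beta}Y_\gamma$ with probability $O(\tau/\sqrt{H+1})$. By Jensen's inequality, leaving $J_\beta$ free gives balance with probability $O(\tau/\sqrt\beta)$. Parts with $s_\beta=0$ never give balance. Averaging over $\beta$ finishes the proof. □

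## B DEPTH REDUCTION

**Proposition B.1 (Removing one layer).** *Let $d\ge1$, and let $m,u,\rho$ be powers of two with $\rho\ge2^k$ and $u\ge\rho^{38}$. Let $\rho^{40}\le t\le m/32$. Then*

$$\Gamma\big(d-1,\rho^{40},m/8,u/\rho^{38}\big)\le e^{-t}\quad\Longrightarrow\quad\Gamma(d,\rho,m,u)\le\exp(-t/\rho^{40}).$$

*Proof.* Fix a sign function $\chi$ and a $(d,\rho)$-test $\Phi$, and put $W=\rho mu$. A *bottom gate* is a gate all of whose inputs are probes in this initial circuit. We will turn every bottom gate into a probe. Whenever variables are fixed, we use the fact that correlation is at most the average correlation over their uniform values.

**Step 1: make the bottom threshold gates linear in the variables.** Each of the at most $W$ wires entering a bottom threshold gate carries a probe, which depends on at most $2^\ell\le\rho$ variables. Two variables *conflict* if one such wire depends on both. A variable is *heavy* if more than $\rho^3$ such wires depend on it. There are at most $W\rho^2$ conflicting pairs and at most $W/\rho^2$ heavy variables.

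Independently in each cell, select $u/\rho^4$ variables uniformly. A variable is selected with probability $\rho^{-4}$, and a pair with probability at most $\rho^{-8}$. The expected total number of selected heavy variables and selected conflicting pairs is at most

$$2W\rho^{-6}\le mu/(4\rho^4).$$

Fix a selection meeting this bound. Apply Lemma A.6 to avoid its heavy variables and one member of each of its conflicting pairs. This gives a subarray with

$$m_1=m/2,\qquad u_1=u/(2\rho^4).$$

Fix all other variables arbitrarily. Every wire entering a bottom threshold gate now carries a literal or a constant. Each such gate $G$ is thus a threshold function of a set $V_G$ of variables. Moreover,

$$\sum_G|V_G|\le W,\qquad\text{and each variable lies in at most }\rho^3\text{ of the sets }V_G.\tag{3}$$

**Step 2: leave few variables in balanced gates.** Put $w=\rho W/t$. Call a bottom threshold gate *large* if $|V_G|>w$, and *small* otherwise. At most $t/\rho$ gates are large.

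Set $B=\rho^{28}$ and $\tau=\rho^2$. Independently partition each cell uniformly into $B$ numbered parts of equal size. Choose $\beta\in[B]$ uniformly, and let $J$ be the union of the parts numbered $\beta$. It is an $(m_1,u_1/B)$-subarray. Let $y$ be a uniform assignment to the variables outside $J$.

Write $X_G=|V_G\cap J|$. Call $G$ *bad* if it is small, $X_G\ge2$, and it is $\tau$-balanced. Set $Z_G=X_G\mathbf 1[G\text{ is bad}]$ and $Z=\sum_GZ_G$. We have

$$\mathbb E\big[X_G^2\mathbf 1[X_G\ge2]\big]\le2\,\mathbb E[X_G(X_G-1)]\le2|V_G|^2/B^2.$$

Lemma A.9 bounds the probability of balance by $O(\rho^{-12})$. By Cauchy–Schwarz, $\mathbb EZ_G=O(|V_G|\rho^{-6}/B)$. Since $W=4\rho^5m_1u_1$,

$$\mathbb EZ=O\!\left(\frac{m_1u_1}{\rho B}\right)\le\mu,\qquad\text{where }\ \mu=\frac{m_1u_1}{12B}=\frac{mu}{48\rho^{32}}.$$

Fix $J$ with $\mathbb E_yZ\le\mu$. Each $Z_G$ lies in $[0,w]$ and depends only on the variables in $V_G\setminus J$. Use (3), Fact A.2, and the inequality $e^s\le1+2s$ on $[0,1]$:

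$$\mathbb E_y\exp\!\Big(\frac Z{\rho^3w}\Big)\le\prod_G\big(\mathbb E_ye^{Z_G/w}\big)^{1/\rho^3}\le\exp\!\Big(\frac{2\mu}{\rho^3w}\Big).$$

Markov's inequality now gives

$$\Pr_y[Z>3\mu]\le\exp\!\Big(-\frac\mu{\rho^3w}\Big)=\exp\!\Big(-\frac t{48\rho^{37}}\Big).\tag{4}$$

From here on, fix $y$ with $Z\le3\mu$.

**Step 3: expand over the unbalanced gates.** Let $U$ be the set of small gates that are not $\tau$-balanced. Each $G\in U$ has a value $c_G$ such that $D_G=\mathbf 1[G\ne c_G]$ has mean at most $\exp(-\rho^4/2)$ on $\{0,1\}^J$. By (3) and Fact A.2, every $A\subseteq U$ satisfies

$$\mathbb E\prod_{G\in A}D_G\le\exp(-\rho|A|/2)\le(8S)^{-|A|}.\tag{5}$$

For $A'\subseteq U$, obtain the test $\Phi_{A'}$ by replacing each $G\in A'$ by $1-c_G$ and each $G\in U\setminus A'$ by $c_G$. Then, pointwise,

$$\Phi=\sum_{A\subseteq U}\Big(\prod_{G\in A}D_G\Big)\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\Phi_{A'}.\tag{6}$$

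To check this at a point $x$, let $D=\{G\in U:D_G(x)=1\}$. Only sets $A\subseteq D$ contribute. By Möbius inversion, their sum is $\Phi_D(x)$, which equals $\Phi(x)$.

Since $|U|\le S$, inequality (5) shows that the terms of (6) with $|A|>t/\rho$ have total expected modulus at most

$$\sum_{a>t/\rho}S^a2^a(8S)^{-a}\le2\cdot4^{-t/\rho}.\tag{7}$$

In the other terms, expand each $D_G$ by Lemma A.8(a) and absorb the factors into the probes that fed $G$. We obtain a linear combination of tests of mass at most

$$\sum_{a\le t/\rho}S^a2^a(S^2/2)^a\le2S^{3t/\rho}.$$

Next remove the large gates by Lemma A.8(b). The total mass becomes at most

$$2S^{5t/\rho}\le e^{t/2}.\tag{8}$$

We will show that every test in this combination has correlation at most $3e^{-t}$. Fix one of them. Its remaining bottom threshold gates are bad or have $X_G\le1$. The bad gates together use at most $3\mu=m_1(u_1/B)/4$ variables of $J$. Lemma A.6 gives a subarray avoiding these variables, with

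$$m_2=m/4,\qquad u_2=u/(4\rho^{32}).$$

Fix the other variables arbitrarily. Every bottom threshold gate is now a literal or a constant, and we replace it by a probe.

**Step 4: simplify the other bottom gates.** Each bottom AND, OR or local gate is a DNF of width at most $\rho\ell$, or the negation of one. Apply Fact A.1 with $p=\rho^{-2}$ and $h=m_2/4$. Since $24\ell/\rho\le e^{-2}$, the failure probability is at most

$$Se^{-m/8}\le Se^{-4t}\le e^{-t}.$$

Call a row *poor* if the restriction leaves fewer than $pu_2/2$ free variables in one of its cells. We have $pu_2\ge\rho^4/4$. By the Chernoff bound, a row is poor with probability at most $k\exp(-\rho^4/32)\le e^{-8}$. Rows are independent, so the probability of at least $m_2/4$ poor rows is at most $2^{m_2}e^{-2m_2}\le e^{-t}$.

Suppose neither failure occurs, and fix a leaf of the common decision tree. At least $m_2/2=m/8$ rows are neither poor nor queried on the path to this leaf. Keep $m/8$ of them. Each of their cells has at least $u/(8\rho^{34})$ free variables. Independently in each cell, select $u/\rho^{38}$ of these uniformly. Any given $k$ variables are all selected with probability at most $(8\rho^{-4})^k\le\rho^{-3k}$.

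At this leaf, the decision trees of the bottom gates have at most $4S^2$ paths altogether. Each path queries at most $\lceil\log2S\rceil\le\rho$ variables. The probability that some path queries $k$ selected variables is at most

$$4S^2\rho^k\rho^{-3k}\le4S^2\,2^{-2k^2}<1.$$

Fix a selection for which this does not happen, and fix all unselected variables arbitrarily. Every bottom gate now has decision-tree depth at most $k-1=\ell$, so we may replace it by a probe.

The resulting circuit has depth at most $d-1$ on an $(m/8,u/\rho^{38})$-array. Its number of threshold wires is at most

$$W=8\rho^{39}\cdot\frac m8\cdot\frac u{\rho^{38}}\le\rho^{40}\cdot\frac m8\cdot\frac u{\rho^{38}}.$$

By hypothesis, the test has correlation at most $e^{-t}$. Adding the two failure probabilities gives the bound $3e^{-t}$ promised in Step 3.

**Combining the bounds.** Equations (4), (7) and (8) yield

$$|\mathbb E\chi\Phi|\le\exp\!\Big(-\frac t{48\rho^{37}}\Big)+2\cdot4^{-t/\rho}+3e^{-t/2}\le6\exp(-t/\rho^{38}).$$

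Since $t\ge\rho^{40}$, this is at most $\exp(-t/\rho^{40})$. □

**Corollary B.2 (All layers).** *Let $m$ and $\rho\ge2^k$ be powers of two. Put $P=\rho^{(40^d-1)/39}$ and $t_0=m/(8^d4^kP^{40})$. If $t_0\ge1$, then $\Gamma(d,\rho,m,P^{38})\le e^{-t_0}$.*

*Proof.* For $0\le i\le d$, set

$$\rho_i=\rho^{40^i},\qquad m_i=m/8^i,\qquad u_i=\prod_{j=i}^{d-1}\rho_j^{38},\qquad t_i=t_0\prod_{j<i}\rho_j^{40}.$$

Then $u_0=P^{38}$, $u_d=1$ and $t_d=m_d/4^k$. We show $\Gamma(d-i,\rho_i,m_i,u_i)\le e^{-t_i}$ by downward induction on $i$. Lemma A.7 is the case $i=d$. For $i<d$, we have $\rho_i^{40}\le t_{i+1}\le t_d\le m_i/32$, so Proposition B.1 applies with $t=t_{i+1}$. □

## C FROM ARRAYS TO IMAGES

### C.1 Encoding the hard function

Let $F(x)=\bigoplus_i\bigwedge_j\bigoplus_sx_{ijs}$ on an $(m,u)$-array. The following construction uses the commutator method of Barrington (1989).

**Lemma C.1 (Nearly linear encoding).** *For every $\pi\in A_5$, there is a word of at most $16k^2mu$ letters with product $\pi^{F(x)}$, in which each letter is an $A_5$-valued function of one variable.*

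*Proof.* We first check that every $\pi\in A_5$ is both a commutator and a product of two elements whose squares are the identity. An element $\pi$ of order three or five is inverted by an involution $s\in A_5$. Then $\pi=s(s\pi)$, and $\pi=\gamma s\gamma^{-1}s^{-1}$ for the power $\gamma$ of $\pi$ with $\gamma^2=\pi$. An involution equals $\pi\cdot\mathrm{id}$ and is a commutator in a copy of $A_4$. The identity is immediate.

Say that $f$ has *length at most $L$* if, for every $\pi$, some word of at most $L$ such letters has product $\pi^{f(x)}$. A variable has length one.

If $\pi=\alpha\beta$ with $\alpha^2=\beta^2=\mathrm{id}$, then

$$\pi^{f_1\oplus\cdots\oplus f_n}=\Big(\prod_i\alpha^{f_i}\Big)\Big(\prod_i\beta^{f_i}\Big).$$

So an XOR of $n$ functions multiplies the length by at most $2n$.

If $\pi=\alpha\beta\alpha^{-1}\beta^{-1}$, then $\pi^{f\wedge f'}=\alpha^f\beta^{f'}\alpha^{-f}\beta^{-f'}$. So a balanced AND of $k$ functions multiplies the length by at most $4^{\lceil\log k\rceil}\le4k^2$.

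Therefore $F$ has length at most $2m\cdot4k^2\cdot2u$. □

### C.2 Proof of Theorem 1

*Parameters.* We may assume $\Lambda^K\le N$, since otherwise (1) is trivial. Let $\rho$ be the power of two in $[\Lambda^2,2\Lambda^2)$. Then $2^k\le4\Lambda\le\rho\le\Lambda^3$.

Define $P$ as in Corollary B.2, and put $u=P^{38}$. Then $u\le\Lambda^{3\cdot40^d}\le N^{0.3}$. Let $m$ be the largest power of two with $16k^2mu\le M$. It exists because $16k^2\le\Lambda\le N^{1/K}$ and $M=\Theta(N)$. Since $\Lambda\ge2^{k-2}$, for large $N$ we have

$$mu>M/(32k^2)\ge N/\Lambda.$$

It follows that $\Lambda N\le\rho mu$. Also,

$$t_0=\frac m{8^d4^kP^{40}}\ge\frac N{\Lambda\,8^d4^kP^{78}}\ge\frac N{\rho^{\,d+3+2\cdot40^d}}\ge\frac N{\Lambda^K}\ge1.$$

*Randomization.* Pad the word of Lemma C.1 with identities, and index it so that $\sigma_M(x)\cdots\sigma_1(x)=\pi^{F(x)}$. Following Kilian (1988), choose $r_1,\dots,r_{M-1}$ independently and uniformly from $A_5$. Set $r_0=r_M=\mathrm{id}$ and

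$$\sigma_i'=r_i\,\sigma_i(x)\,r_{i-1}^{-1}.$$

For fixed $x$, this is a bijection from the choices of $r$ to the words in $A_5^M$ with product $\pi^{F(x)}$. The resulting image $I(x,r)$ therefore has distribution $\mathcal D_{\mathrm{id}}$ when $F(x)=0$, and $\mathcal D_\pi$ when $F(x)=1$.

*Correlation.* For fixed $r$, each pixel depends on at most one variable, so it is a probe. The function $\mathbf 1[C(I(x,r))=z]$ is a product of indicators at the output nodes, so it is a test. Remove its $g$ exceptional gates by Lemma A.8(b). The result is a linear combination of $(d,\rho)$-tests of mass at most $S^{2g}$.

Put $\chi=(-1)^F$ and $\gamma=S^{2g}\exp(-N/\Lambda^K)$. Corollary B.2, applied to these tests and to the constant test, gives

$$\big|\mathbb E_{x,r}\,\chi(x)\mathbf 1[C(I(x,r))=z]\big|\le\gamma,\qquad|\mathbb E\chi|\le\gamma.$$

Write $p_0=\Pr_{\mathcal D_{\mathrm{id}}}[C=z]$ and $p_1=\Pr_{\mathcal D_\pi}[C=z]$. The first expectation equals

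$$p_0\Pr[F=0]-p_1\Pr[F=1]=\frac{p_0-p_1}2+\frac{p_0+p_1}2\,\mathbb E\chi.$$

Hence $|p_0-p_1|\le4\gamma$, which proves (1). □
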